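# How Many Kernels Is a p-Norm Margin Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

The large margin algorithm ALMA can be run either with a kernel or with a norm $p>2$. We determine how far the first option can replace the second. We give a kernel, computable in linear time, under which every dataset of $p$-norm margin $\gamma$ has euclidean margin at least $\gamma^{p/2}$, in every dimension. No kernel guarantees more, for any $\gamma$. We then let the learner replace its kernel whenever the margin has dropped to $\delta\le 1/4$. The $p$-norm margin above which $k$ kernels suffice is, up to an absolute constant, $1/k$ times the $L_p$ norm of a $k$-step symmetric random walk that moves with probability $\delta^2$. For fixed $p>2$, ALMA$_2$ with $k$ successive, optimally chosen kernels makes $\Theta(\gamma^{-2}+k^{2-p}\gamma^{-p})$ corrections in the worst case. Hence $\Theta(1/\gamma)$ kernels are necessary and sufficient to match ALMA$_p$, for every fixed $p>2$.

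**Keywords:** Large Margin, Kernels, $p$-norm Algorithms, On-line Learning, Feature Learning

## 1. Introduction

The algorithm ALMA$_p$ of Gentile (2001) reaches a constant fraction of the maximal $p$-norm margin $\gamma$ after $O((p-1)/\gamma^2)$ corrections. Gentile used it in two ways: with $p=2$ and a kernel on character recognition data, and with $p>2$ and no kernel on data labelled by sparse targets. On the sparse targets it did much better than ALMA$_2$, which was also run without a kernel.

This suggests a question that seems not to have been asked. *Could a well-chosen kernel have done the job of the norm? If one kernel cannot, how many can?*

The linear kernel cannot. The examples $(2^{-1/p}(y,\pm n^{-1/p},\dots,\pm n^{-1/p}),\,y)$, with $n$ irrelevant components, have $p$-norm margin $2^{-1/p}$, while their euclidean margin vanishes as $n$ grows. Kivinen et al. (1997) showed that additive algorithms pay for irrelevant components. Lower bounds that hold for every fixed kernel were proven by Ben-David et al. (2002), Forster et al. (2003) and Warmuth and Vishwanathan (2005). More recently, Ashlagi et al. (2026) exhibited learnable margin problems that embed in no Banach space where margin learning is possible. These negative results do not identify the best kernel for a $p$-norm margin, and they do not cover kernels that are revised during training.

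This paper makes two contributions. The first is an explicit kernel that turns $p$-norm margin $\gamma$ into euclidean margin $\gamma^{p/2}$, and a proof that this value is exactly optimal. The exponent is that of the Riesz–Thorin theorem. The existence of some kernel with margin of this order can be extracted from complex interpolation (see Pisier, 2010, for the relevant operator theory), and the same exponent governs the one-way communication cost of inner products (Andoni et al., 2023). For one kernel, we add the closed form, an elementary proof, and a matching lower bound for every $\gamma$.

The second and main contribution is the answer for $k$ kernels, each chosen after seeing data on which the earlier ones failed. We determine the $p$-norm margin that such a learner requires, up to a constant independent of all parameters, including $p$. In terms of corrections, $k$ kernels save a factor $k^{p-2}$ until $k$ reaches $1/\gamma$, where ALMA$_2$ catches up with ALMA$_p$. Thus the number of changes of representation need only be the square root of the number of corrections. Goldwaser and Ge (2022) observed empirically that neural networks tolerate infrequent feature updates. We know of no earlier tight trade-off of this kind for margins.

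Our question differs from that of *evaluating* a non-euclidean algorithm in an implicit feature space (Khardon et al., 2005; Salzo et al., 2018; Blanco et al., 2020). Here the instances are explicit, and the kernels are ordinary positive semidefinite ones.

Section 2 sets up the model. Section 3 constructs the kernels and proves their optimality. Section 4 counts corrections, and Section 5 lists open problems.

## 2. Preliminaries and notation

Throughout, $2<p<\infty$ and $1/p+1/q=1$. Instances are normalized, so the instance space is $\mathcal X=\{x\in\mathbb R^n:\|x\|_p=1\}$. A *sample* is a finite nonempty set $S\subseteq\mathcal X\times\{-1,+1\}$. A *kernel* is a function $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ is any map from $\mathcal X$ to a Hilbert space with $0<\|\Phi(x)\|\le1$. The two margins of $S$ are

$$\gamma_p(S)=\max_{\|u\|_q\le1}\ \min_{(x,y)\in S}y\,u\cdot x,\qquad \gamma_K(S)=\max_{\|v\|\le1}\ \min_{(x,y)\in S}y\,\langle v,\Phi(x)\rangle .$$

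Rescaling each $\Phi(x)$ to unit length cannot decrease $\gamma_K(S)$. By the minimax theorem,

$$\gamma_K(S)=\min_P\big\|\mathbb E_P[y\,\Phi(x)]\big\|, \tag{1}$$

where $P$ ranges over the distributions on $S$.

Fix a desired margin $\delta\in(0,1]$. We say that $S$ *refutes* $K$ if $\gamma_K(S)\le\delta$. A learner and an adversary play $k$ rounds. In round $j$ the learner, who knows $S_1,\dots,S_{j-1}$, names a kernel $K_j$, and the adversary answers with a sample $S_j$ that refutes it. The adversary's payoff is $\gamma_p(S_1\cup\dots\cup S_k)$. We denote by $V_p(k,\delta)$ the supremum over $n$ of the minimax payoff.

Thus, on data of $p$-norm margin above $V_p(k,\delta)$, the learner can find within $k$ attempts a kernel that is never refuted. Below $V_p(k,\delta)$ it cannot guarantee this.

We compare $V_p$ to a random walk. Let $\xi_1,\dots,\xi_k$ be independent, each equal to $+1$ or $-1$ with probability $\delta^2/2$ apiece, and to $0$ otherwise. Put

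$$T=\xi_1+\dots+\xi_k,\qquad \|T\|_{L_p}=(\mathbb E|T|^p)^{1/p},\qquad \Gamma_p(k,\delta)=\|T\|_{L_p}/k .$$

We use three published facts. First, for independent symmetric variables and $p\ge2$, Latała (1997, Theorem 2) proved

$$\|T\|_{L_p}\ge\frac{e-1}{2e^2}\,L,\qquad L=\inf\Big\{t>0:\sum_j\ln\mathbb E|1+\xi_j/t|^p\le p\Big\}. \tag{2}$$

Second, there is a constant $R_p$ such that

$$\max\{(k\delta^2)^{1/2},(k\delta^2)^{1/p}\}\le\|T\|_{L_p}\le R_p\max\{(k\delta^2)^{1/2},(k\delta^2)^{1/p}\}. \tag{3}$$

The upper bound is the inequality of Rosenthal (1970). The lower bound holds because $\|T\|_{L_p}\ge\|T\|_{L_2}$ and, $T$ being an integer, $|T|^p\ge T^2$.

Third, for $v\ne0$ and any $x$,

$$\|v+x\|_p\le\|v\|_p+\nabla\|v\|_p\cdot x+\frac{(p-1)\|x\|_p^2}{2\|v\|_p}. \tag{4}$$

This is the $(p-1)$-smoothness of $\frac12\|\cdot\|_p^2$ (Grove et al., 2001; Gentile and Littlestone, 1999), followed by $\sqrt{1+t}\le1+t/2$.

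**Remark 1** *No restriction is placed on the kernels. In particular, the last hypothesis of one round may be a feature in the next.*

## 3. Optimal kernels for a p-norm margin

Our basic feature map shrinks each component by every possible amount. For $t>0$ let $s_t(a)=\operatorname{sign}(a)\max\{|a|-t,0\}$. For $x\in\mathbb R^n$ let $\phi(x)$ be the family $(s_t(x_i))_{i\le n,\,t>0}$, with inner product

$$K^{(p)}(x,x')=\langle\phi(x),\phi(x')\rangle=\frac{p(p-1)(p-2)}2\sum_{i=1}^n\int_0^\infty s_t(x_i)\,s_t(x'_i)\,t^{p-3}\,dt .$$

For $a\ge0$ and real $b$, direct integration gives

$$\frac{p(p-1)(p-2)}2\int_0^a(a-t)(b-t)\,t^{p-3}\,dt=\frac p2\,a^{p-1}b-\frac{p-2}2\,a^p. \tag{5}$$

Hence, with $a_i=\min\{|x_i|,|x_i'|\}$ and $b_i=\max\{|x_i|,|x_i'|\}$,

$$K^{(p)}(x,x')=\sum_{i=1}^n\operatorname{sign}(x_ix_i')\Big(\frac p2\,a_i^{p-1}b_i-\frac{p-2}2\,a_i^p\Big).$$

In particular $\|\phi(x)\|^2=\|x\|_p^p$. This is a homogeneous additive kernel in the sense of Vedaldi and Zisserman (2012). At $p=2$ the formula reduces to the dot product.

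**Lemma 2** *Every finitely supported random vector $X$ in $\mathbb R^n$ satisfies $\|\mathbb E X\|_p^p\le\|\mathbb E\,\phi(X)\|^2$.*

**Proof.** Since $|s_t(a)-a|\le t$, we have
$$|\mathbb E\,s_t(X_i)|\ge\max\{|\mathbb EX_i|-t,0\}=|s_t(\mathbb EX_i)|.$$
Squaring, integrating and summing over $i$ gives $\|\mathbb E\,\phi(X)\|^2\ge\|\phi(\mathbb EX)\|^2=\|\mathbb EX\|_p^p$. ■

The adversary's tool is a sparse version of the usual orthogonality argument against kernels (cf. Forster et al., 2003).

**Lemma 3** *Let $c\mapsto x^c$ be any map from $\{-1,+1\}^m$ to $\mathcal X$, and let $s\in\{1,\dots,m\}$. For every kernel $K$ there is $b\in\{-1,0,+1\}^m$, with exactly $s$ nonzero components, such that the sample*
$$S_b=\{(x^{yc},y):\ y=\pm1,\ \ c_i=b_i\text{ whenever }b_i\neq0\}$$
*has $\gamma_K(S_b)\le\sqrt{s/m}$.*

**Proof.** Expand $g(c)=\frac12(\Phi(x^c)-\Phi(x^{-c}))$ as $\sum_{J}\hat g(J)\prod_{i\in J}c_i$, where $J\subseteq\{1,\dots,m\}$. As $g$ is odd and $\|g(c)\|\le1$, we have $\hat g(\emptyset)=0$ and $\sum_J\|\hat g(J)\|^2\le1$.

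When $y$ and the free components of $c$ are uniform, the mean of $y\,\Phi(x^{yc})$ is $\mu_b=\sum_J\hat g(J)\prod_{i\in J}b_i$. Now draw $b$ uniformly. The cross terms vanish, so
$$\mathbb E\|\mu_b\|^2=\sum_{J\ne\emptyset}\Pr(J\subseteq\operatorname{supp}b)\,\|\hat g(J)\|^2\le s/m .$$
The claim follows from (1). ■

The learner for $k$ rounds is given in Figure 1. It uses the increasing function

$$\rho(t)=(1+t)^p-1-pt=p(p-1)\,t^2\int_0^1(1-r)(1+rt)^{p-2}\,dr,\qquad t\ge0 .$$

The integral form shows that

$$\rho(t)\ge\tfrac12p(p-1)t^2,\qquad\rho(\lambda t)\le\lambda^2\rho(t)\quad\text{for }0\le\lambda\le1. \tag{6}$$

---

**Parameters:** $k\ge1$ and $0<\delta\le1/4$.

**Initialization:** Set $\theta=0$ and $\tau=\min\{1,\sqrt{6(p-1)/k}\}$. Let $A>0$ solve $1+3\delta^2\rho(1/A)=e^{p/k}$.

**For** $j=1,\dots,k$ **do:**

- Set $\Psi=(A^p+\|\theta\|_p^p)^{1/p}$, $\ w_i=\operatorname{sign}(\theta_i)(|\theta_i|/\Psi)^{p-1}$ and $d_i=(|\theta_i|/\Psi)^{p-2}$.
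- Call $x$ *inner* if $|w\cdot x|\le\tau$. Name the kernel $K_j$ with feature map
$$\Phi(x)=\frac1{\sqrt3}\begin{cases}\big(w\cdot x/\tau,\ (\sqrt{d_i}\,x_i)_{i\le n},\ \phi(x)\big)&\text{if $x$ is inner,}\\ \big(\operatorname{sign}(w\cdot x),\ 0,\ 0\big)&\text{otherwise.}\end{cases}$$
- Get a sample $S_j$ that refutes $K_j$, and update as follows.
  - **(a)** If some $(x,y)\in S_j$ has $y\,w\cdot x<-\tau$, add $\frac{A\tau}{p-1}\,yx$ to $\theta$.
  - **(b)** Otherwise take $P$ on $S_j$ with $\|\mathbb E_P[y\,\Phi(x)]\|\le\delta$, and add $z=\mathbb E_P[yx\,\mathbf 1\{x\text{ inner}\}]$ to $\theta$.

Figure 1: The rule for choosing $k$ kernels.

---

Hölder's inequality gives $|w\cdot x|\le1$ and $\sum_id_ix_i^2\le1$ on $\mathcal X$. Hence $0<\|\Phi(x)\|\le1$, as required. Each $K_j$ can be evaluated in $O(n)$ operations.

The rule performs one $p$-norm Perceptron step per kernel. The three blocks of $\Phi$ control the three ways in which that step can increase $\Psi^p$: a linear term, a weighted quadratic term and a $p$-th power. The same decomposition underlies iterative refinement for $p$-norm regression (Adil et al., 2019). Here a single refutation makes all three terms small at once.

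**Theorem 4** *Let $2<p<\infty$.*

*1. For every $\delta\in(0,1]$ we have $V_p(1,\delta)=\delta^{2/p}$. The kernel $K^{(p)}$ is optimal: every sample satisfies*
$$\gamma_{K^{(p)}}(S)\ge\gamma_p(S)^{p/2}.$$

*2. For every $k\ge1$ and $\delta\in(0,1/4]$,*
$$\Gamma_p(k,\delta)\le V_p(k,\delta)\le1400\,\Gamma_p(k,\delta).$$
*The rule of Figure 1 guarantees the upper bound.*

*3. For fixed $k$ and $p$, as $\delta\to0$, we have $V_p(k,\delta)=(1+o(1))\,\delta^{2/p}k^{-1/q}$.*

**Proof.** We first prove $V_p(k,\delta)\ge\Gamma_p(k,\delta)$ for all $\delta\in(0,1]$. By (3), this gives the lower bound in all three parts.

Since $\Gamma_p$ is continuous in $\delta$ and $V_p$ is nondecreasing in $\delta$, we may assume $\delta^2=s/m$ for integers $s$ and $m$. Let $n=(2m)^k$, and index the components by sequences $\omega=(i_1,\sigma_1,\dots,i_k,\sigma_k)$ with $i_j\in\{1,\dots,m\}$ and $\sigma_j=\pm1$. In round $j$ the adversary applies Lemma 3 to $K_j$ and the instances

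$$x^{j,c}_\omega=n^{-1/p}\,\sigma_j\,c_{i_j}.$$

It obtains a vector $b^j$ and plays $S_j=S_{b^j}$, which refutes $K_j$.

At the end of the game put $\xi_j(\omega)=\sigma_jb^j_{i_j}$. For uniform $\omega$, these variables and their sum $T$ are distributed as in Section 2. Let $h(t)=\operatorname{sign}(t)|t|^{p-1}$ and
$$u_\omega=n^{-1/q}\,h(T(\omega))\big/\|T\|_{L_p}^{p-1},$$
so that $\|u\|_q=1$. For an example $(x^{j,yc},y)\in S_j$,

$$\|T\|_{L_p}^{p-1}\;y\,u\cdot x^{j,yc}=\mathbb E[h(T)\,\sigma_jc_{i_j}]=\mathbb E[h(T)\,\xi_j]=\frac{\mathbb E|T|^p}k .$$

For the second equality, note that $\sigma_jc_{i_j}=\xi_j$ when $b^j_{i_j}\ne0$. When $b^j_{i_j}=0$, flipping $\sigma_j$ leaves $T$ unchanged, so those terms cancel. The third equality holds by exchangeability. The payoff is therefore at least $\Gamma_p(k,\delta)$.

We now prove the upper bounds. Let $\gamma$ be the payoff, and let $u$, with $\|u\|_q\le1$, have margin at least $\gamma$ on all the samples played.

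**1.** The map $\phi$ is odd. Hence, for any sample $S$ and any $P$ on $S$, Lemma 2 gives
$$\|\mathbb E_P[y\,\phi(x)]\|^2\ge\|\mathbb E_P[yx]\|_p^p\ge\gamma_p(S)^p .$$
Now apply (1).

**2.** Consider one round of Figure 1, and let $\Psi'$ be the value of $\Psi$ after the update. Note that $\Psi\ge A$.

*Rounds of type (a).* Such a round requires $\tau<1$, so $\tau^2=6(p-1)/k$. Apply (4) to $v=(A,\theta)\in\mathbb R^{n+1}$, with step length $\eta=A\tau/(p-1)$. This gives

$$\Psi'\le\Psi-\eta\tau+\frac{(p-1)\eta^2}{2A}=\Psi-\frac{3A}k. \tag{7}$$

The quantity $u\cdot\theta$ does not decrease.

*Rounds of type (b).* Let $\pi$ be the probability under $P$ that $x$ is inner. All other examples in $S_j$ have $y\operatorname{sign}(w\cdot x)=1$. The first block of $\Phi$ therefore gives
$$w\cdot z/\tau+1-\pi\le\sqrt3\,\delta<1/2 .$$
Since $w\cdot z/\tau\ge-\pi$, we get $\pi\ge1/4$. Putting $\beta=\sqrt3\,\delta\tau$, we conclude that

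$$u\cdot z\ge\gamma/4,\qquad w\cdot z\le\beta. \tag{8}$$

The other two blocks, together with Lemma 2 for $X=yx\,\mathbf 1\{x\text{ inner}\}$, give

$$\sum_id_iz_i^2+\|z\|_p^p\le3\delta^2. \tag{9}$$

For $r\in[0,1]$ we have $|\theta_i+rz_i|\le(1+r/\Psi)\max\{|\theta_i|,\Psi|z_i|\}$. Taylor's formula then yields

$$\begin{aligned}|\theta_i+z_i|^p-|\theta_i|^p-p\,h(\theta_i)z_i&=p(p-1)z_i^2\int_0^1(1-r)|\theta_i+rz_i|^{p-2}\,dr\\&\le\Psi^2\rho(1/\Psi)\,z_i^2\max\{|\theta_i|,\Psi|z_i|\}^{p-2}\\&\le\Psi^p\rho(1/A)\,\big(d_iz_i^2+|z_i|^p\big).\end{aligned}$$

Sum over $i$, and use (8), (9) and Bernoulli's inequality:

$$(\Psi')^p\le\Psi^p\big(1+p\beta/\Psi+3\delta^2\rho(1/A)\big)\le(\Psi+\beta)^p\big(1+3\delta^2\rho(1/A)\big).$$

By the choice of $A$, this says

$$\Psi'\le e^{1/k}(\Psi+\beta). \tag{10}$$

*Combining the rounds.* Suppose $G$ rounds are of type (b). Initially $\Psi=A$, and always $u\cdot\theta\le\Psi$. Unwrapping (7) and (10), and using (8), we get

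$$G\gamma/4\le e\,(A+G\beta)-(k-G)\,3A/k .$$

Equivalently, $G(\gamma/4-e\beta)+(k-G)\,3A/k\le eA$. As $3>e$, this forces $\gamma/4-e\beta\le eA/k$, that is,

$$\gamma\le4e\,(\beta+A/k). \tag{11}$$

*Bounding $\beta$.* Put $\nu=\sqrt3\,\delta/A$, so that $\beta=A\nu\tau$. By (6),
$$\rho(\nu)\le3\delta^2\rho(1/A)=e^{p/k}-1.$$

If $k\ge p$, the right side is at most $(e-1)p/k$. Then (6) gives $\nu^2\le\frac{2(e-1)}{(p-1)k}$, and so $\nu\tau\le\sqrt{12(e-1)}/k\le5/k$.

If $k<p$, we use $(1+\nu)^p\ge(1+p\nu/2)^2\ge2p\nu$. This implies
$$(1+\nu)^p\le2(1+\rho(\nu))\le2e^{p/k}\le(2e)^{p/k}.$$
Hence $\nu\le(2e)^{1/k}-1\le(2e-1)/k\le5/k$.

In both cases $\beta\le5A/k$, so (11) gives $\gamma\le24eA/k$.

*Bounding $A$.* Let $L$ be as in (2). From $|1-t|^p\ge1-pt$ and (6),

$$e^{p/k}\ge\mathbb E|1+\xi_1/L|^p\ge1+\tfrac12\delta^2\rho(1/L)\ge1+3\delta^2\rho\big(1/(\sqrt6L)\big).$$

Therefore $A\le\sqrt6L$. By (2),
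$$\gamma\le24e\cdot\sqrt6\cdot\frac{2e^2}{e-1}\,\Gamma_p(k,\delta)\le1400\,\Gamma_p(k,\delta).$$

**3.** Fix $\varepsilon\in(0,1)$ and start from $\theta=0$. In each round set $d_i=(|\theta_i|/\|\theta\|_p)^{p-2}$, or $d_i=0$ if $\theta=0$, and use
$$\Phi(x)=\big(\sqrt{1-\varepsilon}\,\phi(x),\ (\sqrt{\varepsilon d_i}\,x_i)_{i\le n}\big).$$
After the refutation, take $P$ from (1) and add $z=\mathbb E_P[yx]$ to $\theta$. Then $\|z\|_p^p\le\delta^2/(1-\varepsilon)$ and $\sum_id_iz_i^2\le\delta^2/\varepsilon$.

There is $C=C(p,\varepsilon)$ such that, for all real $a$ and $b$,
$$|a+b|^p\le(1+\varepsilon)(|a|^p+|b|^p)+C|a|^{p-2}b^2 .$$
Indeed, the first term suffices when $|b/a|$ is very small or very large, and the second suffices otherwise. Consequently

$$\|\theta+z\|_p^p\le(1+\varepsilon)\Big(\|\theta\|_p^p+\frac{\delta^2}{1-\varepsilon}\Big)+\frac{C\delta^2}\varepsilon\|\theta\|_p^{p-2}.$$

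As $\|\theta\|_p\le k(\delta^2/(1-\varepsilon))^{1/p}$, the last term is $o(\delta^2)$, uniformly in $n$. After $k$ rounds,
$$(k\gamma)^p\le(u\cdot\theta)^p\le\|\theta\|_p^p\le k\delta^2\Big(\frac{(1+\varepsilon)^k}{1-\varepsilon}+o(1)\Big).$$
Since $\varepsilon$ was arbitrary, the proof is complete. ■

**Remark 5** *Fix $p$. By part 2 and (3), the number of kernels needed to secure margin $\delta\le1/4$ on data of $p$-norm margin $\gamma$ is*
$$\Theta\Big(1+\frac{\delta^2}{\gamma^2}+\Big(\frac{\delta^2}{\gamma^p}\Big)^{1/(p-1)}\Big).$$

**Remark 6** *Figure 1 can be run without quadratic programming. Start a round with $v=0$, and add $y\,\Phi(x)$ to $v$ whenever $y\langle v,\Phi(x)\rangle\le1$. After $M$ such updates $\|v\|^2\le3M$. So the first $\lceil3/\delta^2\rceil$ updating examples refute the kernel, and their empirical distribution serves as $P$.*

**Remark 7** *When the roles of the two norms are exchanged, one kernel loses nothing. Suppose $\|x\|_q=1$, $\|u\|_p\le1$ and $y\,u\cdot x\ge\gamma$. Let $f(x)_i=\operatorname{sign}(x_i)|x_i|^{q-1}$, so that $\|f(x)\|_p=1$. From (5) and $|s_t(a)-a|\le t$,*
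$$\langle\phi(\gamma yf(x)),\phi(u)\rangle\ge\tfrac p2\gamma^{p-1}\,y\,u\cdot x-\tfrac{p-2}2\gamma^p\ge\gamma^p .$$
*By homogeneity, $x\mapsto\gamma^{-p/2}\phi(\gamma f(x))$ is a feature map of the kernel $K^{(p)}(f(x),f(x'))$. This kernel thus has margin at least $\gamma^{p/2}$, and the Perceptron algorithm makes at most $\lfloor\gamma^{-p}\rfloor$ mistakes with it. In dimension $\lfloor\gamma^{-p}\rfloor$ or more no deterministic algorithm does better, since every labelling of that many coordinate vectors has margin at least $\gamma$.*

## 4. The number of corrections

We now return to Gentile's measure of cost. We take ALMA$_2$ with $\alpha=1/2$, tuned as in part 1 of his Theorem 3. It normalizes the feature vectors and keeps a weight vector of norm at most $1$, initially zero. After $m-1$ corrections, a trial is a correction exactly when its margin is at most $\sqrt{8/m}$. That theorem bounds the number of corrections by $18/\delta^2+12$ on any sequence of normalized margin at least $\delta$.

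A *$k$-kernel algorithm* runs ALMA$_2$ in at most $k$ stages. Between any two trials it may start a new stage, in which ALMA$_2$ is restarted with a new kernel. The restart times and the kernels are arbitrary functions of the past and of $n$, $p$, $k$ and $\gamma$. Let $M_p(k,\gamma)$ be the least number of corrections that such algorithms can guarantee, in every dimension, on all sequences of $p$-norm margin at least $\gamma$.

**Theorem 8** *For $2<p<\infty$, $k\ge1$ and $0<\gamma\le1$,*
$$M_p(k,\gamma)=\Theta\Big(\frac1{\gamma^2}+\frac1{k^{p-2}\gamma^p}\Big),$$
*with constants depending only on $p$. The lower bound already holds in dimension proportional to the bound itself.*

**Proof.** For the upper bound we may assume $k\le1/\gamma$. Otherwise we use only $\lfloor1/\gamma\rfloor\ge1/(2\gamma)$ kernels, and the bound below becomes $O(\gamma^{-2})$.

Let $\delta^2=c_p\,k^{p-1}\gamma^p$, where $c_p\le1/16$ and $1400R_p\,c_p^{1/p}<1$. Then $\delta\le1/4$ and $k\delta^2\le1$. By (3),
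$$1400\,\Gamma_p(k,\delta)\le1400R_p\,c_p^{1/p}\gamma<\gamma .$$
Choose the kernels by Figure 1, and end a stage after $\lfloor18/\delta^2\rfloor+13$ corrections. By Gentile's bound, the examples of a completed stage refute its kernel. By part 2 of Theorem 4, stage $k$ is never completed. The total number of corrections is at most $31k/\delta^2=O(k^{2-p}\gamma^{-p})$.

For the lower bound we treat the two terms separately. The first holds for every deterministic algorithm, by a standard construction. Let $M=\lfloor\gamma^{-2}\rfloor$, and let $H_1,\dots,H_M$ be distinct rows of a Hadamard matrix of order $n\in[M,2M)$. Present $x_t=n^{-1/p}H_t$ with a label $y_t$ that makes the prediction wrong. The vector $u=n^{-1/q}M^{-1/2}\sum_ty_tH_t$ satisfies
$$\|u\|_q\le n^{1/q-1/2}\|u\|_2=1,\qquad y_t\,u\cdot x_t=M^{-1/2}\ge\gamma .$$

For the second term the adversary must cope with not knowing when a stage will end. It plays $M$ trials in dimension $2M$. At the $m$-th trial of a stage, if $m$ is a power of two, it opens a block of $N=m$ unused components. It applies Lemma 3, with $s=1$, to the current normalized kernel and to the instances equal to $N^{-1/p}c$ on this block and to zero elsewhere. This gives a signed coordinate vector $b$ and a sample $S_b$ of kernel margin at most $N^{-1/2}$.

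In each trial $m\in[N,2N)$ of the stage, the adversary presents an example of $S_b$ on which the current weight vector has least margin. That margin is at most $N^{-1/2}\le\sqrt{8/m}$. So, by induction, every trial is a correction.

Let $M_j$ be the length of stage $j$. Its blocks have total size at most $2M_j$, so the dimension suffices. Define $u$ to be $N^{1/p}b$ on each block and zero elsewhere. Then $y\,u\cdot x=1$ on every example. Put $\kappa=1/(1-2^{1-q})$. Since $q/p=q-1\in(0,1)$, summing a geometric series and using concavity gives

$$\|u\|_q^q=\sum_{\text{blocks}}N^{q-1}\le\kappa\sum_{j\le k}M_j^{q-1}\le\kappa\,k^{2-q}M^{q-1}.$$

Raising to the power $p-1$ yields $\|u\|_q^p\le\kappa^{p-1}k^{p-2}M$. The sequence therefore has margin at least $\gamma$ when $M=\lfloor\kappa^{1-p}k^{2-p}\gamma^{-p}\rfloor$. Taking the larger of the two constructions proves the claim. ■

## 5. Conclusions and open problems

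A $p$-norm margin $\gamma$ can be converted into a euclidean margin with no dependence on the dimension. One kernel yields exactly $\gamma^{p/2}$. With $k$ kernels the trade-off is given by the $p$-th moment of a random walk. The two regimes of that moment produce the two terms of Theorem 8, which meet at $k=1/\gamma$ for every $p>2$.

Four questions remain open.

1. We did not optimize the constant in part 2 of Theorem 4. Parts 1 and 3 give cases where $V_p/\Gamma_p$ equals or tends to $1$. What is the supremum of this ratio for $\delta\le1/4$?

2. Theorem 4 concerns margins and is independent of the training algorithm. The second lower bound in Theorem 8 uses the fact that ALMA$_2$ updates on small positive margins. Does the same bound hold for the mistakes of the Perceptron algorithm with $k$ kernels?

3. The kernel $K^{(p)}$ does not depend on $\gamma$, but the algorithm of Theorem 8 does. What is the best trade-off for a fixed $k$ when $\gamma$ is unknown?

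4. Our results are worst-case, and we have run no experiments. How does ALMA$_2$ with these kernels compare to ALMA$_p$ on natural data with sparse targets?
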